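# The Sample Complexity of Variable Selection for Global Fréchet Regression in Hadamard Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract**

Global Fréchet regression carries the linear model over to responses in a metric space. We ask how many observations any method needs to find the important predictors in this model. Suppose that $s$ of $p$ independent random signs are important, each with signal at least $\delta$, that the global model is correct, and that its objective grows quadratically with constant $\kappa\le1$. For responses in a closed convex subset of a Hilbert space of diameter at most two, order $\delta^{-2}\log p$ observations suffice. For large $s$ and $\delta\le 1/\{16(1+\kappa s)\sqrt s\}$, we construct a compact Hadamard space of diameter at most two, depending on $s$, $\delta$ and $\kappa$, in which order $2^s/\{(1+\kappa s)^2\delta^2\}$ observations are necessary. Conversely, order $(2^s+s\log p)/\delta^2$ observations suffice in every separable Hadamard space of diameter at most two, even without the global model. In this range, and when $\log p\le 2^s/s$, the bounds agree up to a constant for $\kappa\le1/s$ and up to a factor of order $s^2$ for all $\kappa$. For predictors uniform on a ball, with fixed large $s$, $p=s+1$, $\kappa=1$ and small $\delta$, the worst-case sample size lies between $\delta^{-2s/7}$ and a multiple of $\delta^{-2s-2}$.

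**Key words:** Curse of dimensionality, Important predictors, Minimax lower bound, Nonpositive curvature, Random objects, Secret sharing.

## 1 Introduction

### 1.1 Background and Motivation

One attraction of linear regression is that few observations are needed to learn which predictors matter. For well-conditioned designs, the required sample size is polynomial in the number $s$ of important predictors and logarithmic in the total number $p$ (Wainwright 2009). In nonparametric regression, the dependence on $s$ can be exponential (Comminges and Dalalyan 2012).

Global Fréchet regression (Petersen and Müller 2019) applies least squares weights to squared distances in a metric space. It is usually placed on the parametric side of this divide, and Song et al. (2026), for example, describe it as avoiding the curse of dimensionality. Tucker, Wu and Müller (2023) introduced variable selection for this model. They defined the important predictor set, proposed the Fréchet ridge selection operator (FRiSO), gave an asymptotic theorem for a fixed distribution, and pointed to applications with large $p$.

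Later work obtains exact recovery under other assumptions. Yang et al. (2025) use an additive model for differences of squared distances, with bounded $s$. Im (2026) compares the prediction risks of local Fréchet regressions, with fixed $p$. These results do not say whether the global model itself makes selection as easy as it is in linear regression.

Hadamard spaces, the complete metric spaces of nonpositive curvature, are the natural place to expect a positive answer. Their Fréchet means are unique, which excludes the difficulty behind the lower bound of Hundrieser et al. (2024). Moreover, means with nonnegative weights can be estimated at the Hilbert space rate, whatever the dimension or entropy of the space (Sturm 2003; Escande 2024; Schötz 2026).

We show that the answer is nevertheless negative. For binary predictors, large $s$ and polynomially small signals, selection in a correctly specified global model can require $2^s$ observations. This is so even when the global objective has the same growth constant as in a Hilbert space. Unless $p$ is doubly exponential in $s$, a selector that ignores the global model and estimates $2^s$ separate means matches the lower bound up to a factor of order $s^2$. For predictors uniform on a ball, the global model does not even secure the usual power of the signal strength. These are worst-case statements over response spaces. To our knowledge, they are the first lower bounds that separate selection in the global Fréchet model from selection in the linear model.

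Section 1.2 collects notation, and Section 2 specifies the model and treats Hilbert space responses. Section 3 constructs the response spaces. The main theorems are in Section 4, and Section 5 discusses their scope. Proofs are given in the Appendix.

### 1.2 Preliminaries

Throughout, $(\Omega,d)$ is a separable Hadamard (complete CAT(0)) space of diameter at most $2$. Thus
$$|d^2(y,\omega)-d^2(y,\omega')|\le4\,d(\omega,\omega').\tag{1}$$
A random object $Y$ in $\Omega$ has a unique Fréchet mean $\omega_\oplus$, which minimizes the geodesically convex function $Ed^2(Y,\cdot)$. We use two results of Sturm (2003, Proposition 4.4 and Theorem 6.3). The first is the variance inequality
$$Ed^2(Y,\omega)-Ed^2(Y,\omega_\oplus)\ge d^2(\omega,\omega_\oplus).\tag{2}$$
The second states that the distance between two Fréchet means is at most the $1$-Wasserstein distance between the two laws.

The predictor vector $\mathbf X$ is uniform on a set $\mathcal X\subset\mathbb R^p$, and we consider two choices.

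- In the *binary design*, $\mathcal X=\{-1,1\}^p$, and we put $R=1$.
- In the *ball design*, $\mathcal X$ is the centered ball of radius $R=\sqrt{p+2}$.

Both designs have mean zero and identity covariance, and both are invariant under permutations and sign changes of the coordinates. In particular $E(\mathbf X_{\mathcal A^c}\mid\mathbf X_{\mathcal A})=\mathbf 0$ for every index set $\mathcal A$, which gives Condition [A] of Tucker et al. (2023). We write $\mathbf X_{-j}$ for $\mathbf X$ without its $j$th coordinate. The letters $c$ and $C$ denote positive absolute constants, while $c_s$ and $C_s$ may depend on $s$.

## 2 Sparse Global Fréchet Regression

### 2.1 The Model

Let $m_\oplus(\mathbf x)$ be the Fréchet mean of $Y$ given $\mathbf X=\mathbf x$. For our designs, the global objective is
$$G(\omega,\mathbf x)=E\{(1+\mathbf x^T\mathbf X)\,d^2(Y,\omega)\}.$$
The global model states that its minimizer $L_\oplus(\mathbf x)$ equals $m_\oplus(\mathbf x)$. Fix $1\le s<p$, $\delta>0$ and $0<\kappa\le1$.

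**Condition [S]:** There is a set $\mathcal I$ of size $s$ such that the law of $Y$ given $\mathbf X=\mathbf x$ depends only on $\mathbf x_{\mathcal I}$.

**Condition [G]:** For all $\mathbf x\in\mathcal X$ and $\omega\in\Omega$,
$$G(\omega,\mathbf x)-G(m_\oplus(\mathbf x),\mathbf x)\ge\kappa\,d^2(\omega,m_\oplus(\mathbf x)).$$

**Condition [M]:** $Ed^2(m_\oplus(\mathbf X),h(\mathbf X_{-j}))\ge\delta^2$ for every $j\in\mathcal I$ and every measurable $\Omega$-valued function $h$.

Condition [G] implies that the global model holds exactly. It is a global form of the growth assumption (U2) of Petersen and Müller (2019), and linear regression satisfies it with $\kappa=1$. The minimal signal Condition [M] is a quantitative strengthening of Condition [B] of Tucker et al. (2023), which asks that dropping an important predictor change the regression. Under [S] and [M], $\mathcal I$ is the smallest set with $Y\perp\!\!\!\perp\mathbf X_{\mathcal I^c}\mid\mathbf X_{\mathcal I}$, so it is the important predictor set in their sense.

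Let $\mathcal P(\Omega)$ be the class of laws of $(\mathbf X,Y)$ that have the given design and satisfy [S], [G] and [M]. A *selector* $\widehat{\mathcal I}$ is a set-valued function of $n$ independent observations. It may be randomized and may depend on $\Omega$, $s$, $\delta$ and $\kappa$.

**Definition 1.** *The sample complexity $n^*=n^*(s,p,\delta,\kappa)$ is the smallest $n$ such that, for every $\Omega$, some selector satisfies $\Pr(\widehat{\mathcal I}\ne\mathcal I)\le1/4$ under all laws in $\mathcal P(\Omega)$.*

### 2.2 Responses in a Hilbert Space

The following elementary bound is our benchmark. It covers univariate distributions with the Wasserstein metric and matrices with the Frobenius metric.

**Proposition 1.** *Let $\Omega$ be a closed convex subset of a Hilbert space, of diameter at most $2$. For either design and $n\ge64/\delta^2$, there is a selector with*
$$\Pr(\widehat{\mathcal I}\ne\mathcal I)\le p\exp\{-n\delta^2/(128R^2)\}$$
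*under every law in $\mathcal P(\Omega)$.*

## 3 A Response Space That Hides Fréchet Means

Our responses are of two kinds. A *share* is a random line in a secret subspace, and each region of the predictor space has its own subspace. Shares pull the conditional mean toward that subspace. As in the secret sharing scheme of Shamir (1979), a moderate number of shares look like independent random lines.

A *probe* carries one bit for every candidate subspace. The bits at the secret subspaces depend on the predictors in a way that makes the global model exactly true. This dependence cannot be detected until a secret subspace has been located, because there are too many candidates. Probes also make the mean stick to a ray, in the manner studied by Hotz et al. (2013).

### 3.1 Filtrations

Let $V$ be a finite-dimensional vector space over the finite field $\mathbb F_q$. A basis $(e_i)$ and weights $\alpha_i\ge0$ define a *filtration* $\xi=(\xi_t)_{t>0}$, where $\xi_t=\mathrm{span}\{e_i:\alpha_i\ge t\}$. Put
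$$\langle\xi,\zeta\rangle=\int_0^\infty\!\!\int_0^\infty\dim(\xi_t\cap\zeta_{t'})\,dt\,dt',\qquad|\xi|^2=\langle\xi,\xi\rangle=\int_0^\infty2t\dim\xi_t\,dt.$$
For two filtrations defined by the same basis, $\langle\xi,\zeta\rangle$ is the dot product of their weights.

We use two known facts (Chalopin et al. 2020; see Hamada and Hirai 2021, Lemma 2.4 and Proposition 2.5).

- Any two filtrations are defined by a common basis.
- The filtrations with weights at most one form a CAT(0) space, the orthoscheme complex of the subspace lattice. In it, the filtrations defined by any one basis form an isometric copy of the unit cube.

By rescaling, all filtrations form a CAT(0) space with squared distance $|\xi|^2+|\zeta|^2-2\langle\xi,\zeta\rangle$.

The Euclidean cone over a metric space $(\Lambda,\angle)$ with $\angle\le\pi$ has points $r\xi$, where $r\ge0$ and $\xi\in\Lambda$. Its vertex is denoted by $o$, and its metric is given by
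$$d^2(r\xi,r'\xi')=r^2+r'^2-2rr'\cos\angle(\xi,\xi').$$
The cone is CAT(0) if and only if $\Lambda$ is CAT(1) (Berestovskii's theorem; Bridson and Haefliger 1999, II.3.14). The space of filtrations is the cone over $\Lambda_0=\{\xi:|\xi|=1\}$, equipped with the Alexandrov angle $\arccos\langle\xi,\zeta\rangle$. Hence $\Lambda_0$ is a compact CAT(1) space of diameter at most $\pi/2$.

For a subspace $W\ne0$, let $[W]\in\Lambda_0$ have weight $(\dim W)^{-1/2}$ on a basis of $W$ and weight zero on the remaining basis vectors. Then
$$\langle[W],[W']\rangle=\frac{\dim(W\cap W')}{\sqrt{\dim W\,\dim W'}}.\tag{3}$$

### 3.2 Shares and Probes

Fix an even integer $k\ge4$, an integer $J\ge1$ and a power of two $q$. Let $K$ be the field with $q^{kJ+1}$ elements, let $U\subset K$ be a $k$-dimensional $\mathbb F_q$-subspace, and take $V=U\times K$.

We use the subspace code of Kötter and Kschischang (2008), which is based on Gabidulin (1985). Let $\mathcal C$ consist of the $\mathbb F_q$-linear polynomials $f(w)=\sum_{i=0}^{k/2}\alpha_iw^{q^i}$ with $\alpha_i\in K$. Put
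$$W_f=\{(w,f(w)):w\in U\},\qquad c_f=[W_f].$$
We call the points $c_f$ *centers*. A nonzero member of $\mathcal C$ has at most $q^{k/2}$ roots. So $\dim(W_f\cap W_{f'})\le k/2$ for $f\ne f'$, and by (3) distinct centers are at least $\pi/3$ apart.

Next take a family $\mathcal V$ of $|\mathcal C|^{2J}$ functions $v:\mathcal C\to\{0,1\}$, with repetitions allowed, such that any $2J$ values of a uniformly chosen $v$ are independent fair bits. To obtain one, identify $\mathcal C$ with the field of order $|\mathcal C|$ and take the first bit of each polynomial of degree less than $2J$ (Joffe 1974).

Form $\Lambda$ from $\Lambda_0$ by adding a vertex for each $v\in\mathcal V$, and joining $v$ to $c_f$ by an edge of length $5\pi/6$ whenever $v(f)=1$. Let $\angle$ be the path metric truncated at $\pi$, so a vertex without edges is at distance $\pi$ from every other point. Let $\Omega$ be the closed unit ball about $o$ in the cone over $\Lambda$.

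**Lemma 1.** *The space $\Omega$ is a compact Hadamard space of diameter at most $2$.*

Call $\mathbf f=(f_1,\dots,f_J)\in\mathcal C^J$ *admissible* if the sum of the subspaces $W_{f_a}$ is direct. We call $a=1,\dots,J$ *labels* and write $c_a=c_{f_a}$. These centers are pairwise at angle $\pi/2$.

Put $\eta=1/(2\sqrt k)$. Given a probability vector $\sigma\in\mathbb R^J$ and $b\in[0,1]^J$, generate $Y$ as follows.

- With probability $1/2$, draw a label $a$ from $\sigma$ and draw $w$ uniformly from $U\setminus\{0\}$. Output the share $Y=[\mathrm{span}(w,f_a(w))]$.
- With probability $1/2$, output the probe $Y=\eta v$, where $v$ has probability
$$\mu(v)=|\mathcal V|^{-1}\prod_{a=1}^J2\,b_a^{v(f_a)}(1-b_a)^{1-v(f_a)}.\tag{4}$$

The mean bit $b_f=\sum_v\mu(v)v(f)$ equals $b_a$ for $f=f_a$, and equals $1/2$ for all other $f$.

The global objective involves signed mixtures of these laws, so we also allow signed $\sigma$ and $\mu$, each of total mass one. Up to an additive constant, the corresponding integral of $d^2(\cdot,r\xi)$ is
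$$r^2-2r\eta H(\xi),\qquad H(\xi)=\sqrt k\sum_a\sigma_aE_a\cos\angle(Y,\xi)+\frac12\sum_v\mu(v)\cos\angle(v,\xi),\tag{5}$$
where $E_a$ averages over the shares with label $a$. Put $\gamma=1-\cos(\pi/6)\approx0.134$, and let $\|\cdot\|$ be the Euclidean norm.

**Lemma 2.** *Let $\mathbf f$ be admissible. Let $\sigma$ and $\mu$ be signed, each of total mass one, with $\max_v|\mu(v)|\le10^{-3}$. Put $b_f=\sum_v\mu(v)v(f)$, $b_a=b_{f_a}$ and $g_a=\sigma_a-(1-\gamma b_a)/2$.*

1. *$H(c_a)=g_a$.*
2. *If $0\le\sigma_a\le1$, $b_a\ge1$ and $\|\sigma_{-a}\|\le10^{-2}$, then $H(\xi)\le g_a-\angle(\xi,c_a)/10$ whenever $\angle(\xi,c_a)<\pi/6$.*
3. *If $\|\sigma\|\le10^{-2}$ and $\angle(\xi,c_f)\ge\pi/6$ for every $f$ with $b_f>1$, then $H(\xi)\le-1/4$.*

### 3.3 Regression Functions Supported on Caps

From now on $s_0=10^4$, a constant we have not tried to optimize. Let $s\ge s_0$, and take either the binary design or the ball design with $p=s+1$. The law of $\mathbf Z=\mathbf X_{\mathcal I}$ does not depend on $\mathcal I$, and $\|\mathbf z\|^2\le s+3$ on its support $\mathcal Z$.

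Put $g_*=1/2-\gamma/4$. For unit vectors $\mathbf u_1,\dots,\mathbf u_M\in\mathbb R^s$ and numbers $\theta>0$ and $0<\lambda\le s^{-1/2}$, define
$$B_a=\{\mathbf z\in\mathcal Z:\mathbf u_a^T\mathbf z>\theta\},\qquad\ell_a(\mathbf z)=\lambda\mathbf u_a^T\mathbf z-g_*.$$

**Definition 2.** *These data form a cap system if the following hold.*

1. *The variables $T_a=\mathbf u_a^T\mathbf Z$ have a common symmetric law with $ET_a^4\le3$, and $E(\mathbf Z\mid T_a)=T_a\mathbf u_a$.*
2. *The caps $B_a$ are disjoint, with common probability $P\in(0,2^{-s}]$.*
3. *On $B_a$ we have $0<\ell_a\le1/4$, and $\ell_{a'}\le(1-2\kappa)\ell_a$ for $a'\ne a$. On the rest of $\mathcal Z$, outside all caps, every $\ell_a\le0$.*

Given a cap system and an even $k\ge\log_2(100/P)$, build $\Omega$ with
$$n_1=\lfloor k/(11P)\rfloor,\qquad J=M+\lceil1/P\rceil,\qquad q=2^{n_1}.$$

**Proposition 2.** *For every $\mathcal I$ of size $s$ and every admissible $\mathbf f$, there is a law $F_{\mathcal I,\mathbf f}$ satisfying [S] and [G] for which*
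$$m_\oplus(\mathbf x)=\begin{cases}\eta\,\ell_a(\mathbf x_{\mathcal I})\,c_a,&\mathbf x_{\mathcal I}\in B_a,\\ o,&\mathbf x_{\mathcal I}\text{ in no cap}.\end{cases}$$

**Proposition 3.** *For the laws constructed in Proposition 2, and any selector based on at most $n_1$ observations, there is a pair $(\mathcal I,\mathbf f)$ for which*
$$\Pr(\widehat{\mathcal I}=\mathcal I)\le\binom ps^{-1}+\frac1{10}.\tag{6}$$

## 4 The Sample Complexity of Variable Selection

### 4.1 An Exponential Lower Bound

**Theorem 1.** *Consider the binary design with $p>s\ge s_0$, $0<\kappa\le1$ and $0<\delta\le1/\{16(1+\kappa s)\sqrt s\}$. Put*
$$n_0=\frac{2^s}{1500(1+\kappa s)^2\delta^2}.$$
*There is a compact Hadamard space $\Omega$ of diameter at most $2$, depending only on $s$, $\delta$ and $\kappa$, such that every selector based on $n\le n_0$ observations satisfies (6) under some law in $\mathcal P(\Omega)$. The space is a union of at most $\exp(Cn_0^3)$ sets, each isometric to a subset of a Euclidean space of dimension at most $Cn_0$.*

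For example, take $\kappa=1$, $\delta=s^{-2}$ and $p=s+1$. In a Hilbert space, order $s^4\log s$ observations suffice. In the space of Theorem 1, $2^s$ observations do not. This applies to FRiSO with any tuning, thresholding or refitting rule.

By the last assertion of the theorem, $\Omega$ satisfies the entropy assumption (U1) of Petersen and Müller (2019), with a constant that is polynomial in $n_0$. Such constants disappear in asymptotic statements for a fixed model. Theorem 1 shows that they cannot be removed from sample size bounds that are polynomial in $s$, although they can be removed for Fréchet means.

The bound also applies to estimation. Suppose that an estimate lies at $L^2$ distance less than $\delta/2$ from $m_\oplus$. By [S], [M] and the triangle inequality, $\mathcal I$ consists of those $j$ for which its distance from the set of functions of $\mathbf X_{-j}$ exceeds $\delta/2$. So no estimator reaches this accuracy from $n_0$ observations with worst-case probability above the right side of (6).

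**Remark 1.** For $\kappa=1$, the laws used in Theorem 1 satisfy Conditions [A]–[C] of Tucker et al. (2023). Their Condition [D] can be added at the cost of changing the numerical constants. Both claims are verified in the Appendix.

### 4.2 A Nearly Matching Selector

Split a sample of size $2n$ into halves, and fix a partition of $\mathcal Z$ into $Q$ cells. For each $\mathcal A$ of size $s$, let $\widehat m_{\mathcal A}(\mathbf x)$ be the sample Fréchet mean of those responses in the first half for which $\mathbf X_{i,\mathcal A}$ lies in the same cell as $\mathbf x_{\mathcal A}$. For an empty cell, use a fixed point of $\Omega$. Select
$$\widehat{\mathcal I}\in\mathop{\arg\min}_{|\mathcal A|=s}\sum_{i=n+1}^{2n}d^2(Y_i,\widehat m_{\mathcal A}(\mathbf X_i)).\tag{7}$$
Selection by held-out risk is also used by Im (2026). Our analysis uses the stability argument of Bousquet and Elisseeff (2002), which was applied to Fréchet means by Escande (2024) and Schötz (2026).

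**Theorem 2.** *Let $\Omega$ be any separable Hadamard space of diameter at most $2$, and assume [S] and [M] for either design. Suppose that $m_\oplus$, as a function of $\mathbf x_{\mathcal I}$, maps each cell to a set of diameter at most $\Delta$. Then (7) satisfies*
$$\Pr(\widehat{\mathcal I}\ne\mathcal I)\le\frac{16\Delta}{\delta^2}+\frac{64(Q+1)}{n\delta^2}+\binom ps\exp\Big(-\frac{n\delta^2}{140}\Big).$$

For the binary design we may take $Q=2^s$ and $\Delta=0$, which gives the following.

**Corollary 1.** *Under the assumptions of Theorem 1,*
$$\frac{c\,2^s}{(1+\kappa s)^2\delta^2}\le n^*\le\frac{C(2^s+s\log p)}{\delta^2}.$$
*In particular, $n^*\asymp2^s/\delta^2$ if also $\kappa\le1/s$ and $\log p\le2^s/s$.*

Theorem 2 does not use [G]. In the range of the last assertion, knowing that the global model holds therefore lowers the worst-case sample size by at most a constant factor.

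### 4.3 An Elliptical Design

With continuous predictors, the power of $\delta$ changes as well.

**Theorem 3.** *Consider the ball design with $s\ge s_0$, $p=s+1$ and $\kappa=1$. There is a $\delta_s>0$ such that, for $0<\delta\le\delta_s$,*
$$\delta^{-2s/7}\le n^*\le C_s\,\delta^{-2s-2}.$$

The exponent of $1/\delta$ is thus of exact order $s$, whereas the exponent $2$ suffices in a Hilbert space by Proposition 1.

## 5 Concluding Remarks

In a Hilbert space, the global model forces the regression function to be affine, and selection is easy. In a Hadamard space, a correct model with quadratic growth can still be subject to the curse of dimensionality. A guarantee for FRiSO, or for any other selector, that is polynomial in $s$ and $1/\delta$ must therefore restrict the response space or the conditional laws further.

Our spaces are built for the purpose and grow with $s$ and $1/\delta$. We make no claim about a fixed sphere, tree space or manifold of covariance matrices. The factor $(1+\kappa s)^2$ and the term $s\log p$ in Corollary 1 may not be optimal, and the exact exponent in Theorem 3 is open.

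## Appendix

*Proof of Proposition 1.* Let $\beta_0=EY\in\Omega$, $\beta_j=E(X_jY)$ and $l(\mathbf x)=\beta_0+\sum_jx_j\beta_j$. Then $G(\omega,\mathbf x)=\|\omega-l(\mathbf x)\|^2$ up to a term free of $\omega$. By [G], $m_\oplus(\mathbf x)$ is the projection of $l(\mathbf x)$ onto $\Omega$, so $\langle l-m_\oplus,m_\oplus-\beta_0\rangle\ge0$.

Also $m_\oplus(\mathbf X)=E(Y\mid\mathbf X)$, and $l$ is its $L^2$ projection onto the affine functions. Hence $E\langle l-m_\oplus,l-\beta_0\rangle=0$. Subtracting gives $E\|l-m_\oplus\|^2\le0$, so $m_\oplus(\mathbf X)=l(\mathbf X)$ almost surely. By [S] and [M], $\beta_j=0$ for $j\notin\mathcal I$ and $\|\beta_j\|\ge\delta$ for $j\in\mathcal I$.

Fix $\omega_0\in\Omega$, put $\widehat\beta_j=n^{-1}\sum_iX_{ij}(Y_i-\omega_0)$, and select $j$ when $\|\widehat\beta_j\|\ge\delta/2$. We have $E\|\widehat\beta_j-\beta_j\|\le2/\sqrt n\le\delta/4$. Changing one observation moves $\widehat\beta_j$ by at most $4R/n$. The bounded differences inequality and a union bound give the claim. □

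*Proof of Lemma 1.* Isolated vertices do not affect the CAT(1) property, so disregard them. With the untruncated path metric, the rest of $\Lambda$ is a compact geodesic space. An excursion from $\Lambda_0$ through a new vertex has length $5\pi/3$, so distances in $\Lambda_0$ are unchanged.

Locally, $\Lambda$ is a tree, or a ball of $\Lambda_0$ with finitely many segments attached at one point. It is therefore locally CAT(1) by the gluing theorem (Bridson and Haefliger 1999, II.11.1). A compact, geodesic, locally CAT(1) space is CAT(1) unless it contains an isometrically embedded circle of length less than $2\pi$ (ibid., II.4.16).

Such a circle cannot lie in $\Lambda_0$. Any other embedded circle traverses two whole edges at some $v$ and then joins two distinct centers. Its length is at least $5\pi/3+\pi/3=2\pi$. Thus $\Lambda$ is CAT(1), its cone is CAT(0), and $\Omega$ is a compact convex ball in that cone. □

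*Proof of Lemma 2.* Write $H=H_1+H_2$ for the share and probe terms of (5). If $\xi$ is an isolated vertex, then $H(\xi)=-\sqrt k-1/2+\mu(\xi)<-1/4$. We exclude this case below.

*Shares, for $\xi\in\Lambda_0$.* A uniform line in a $k$-dimensional space lies in a given $j$-dimensional subspace with probability $(q^j-1)/(q^k-1)\le j/k$. Integrating over the levels of $\xi$ gives
$$0\le\sqrt k\,E_a\langle Y,\xi\rangle\le k^{-1/2}\int_0^\infty\dim(W_{f_a}\cap\xi_t)\,dt=\langle c_a,\xi\rangle.\tag{8}$$
Let $\xi^a$ be the filtration $(\xi_t\cap W_{f_a})_{t>0}$. Then $\langle c_a,\xi\rangle=\langle c_a,\xi^a\rangle\le|\xi^a|$. Admissibility gives $\sum_a\dim\xi^a_t\le\dim\xi_t$, and so
$$\sum_a\langle c_a,\xi\rangle^2\le1.\tag{9}$$
Hence $H_1(\xi)\le\|\sigma\|$. In the setting of part 2, with $t=\angle(\xi,c_a)$, the same inequalities give
$$H_1(\xi)\le\sigma_a+\|\sigma_{-a}\|\sin t\le\sigma_a+t/100.$$
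By (3), $H_1(c_a)=\sigma_a$.

*Shares, for $\xi$ on an edge.* Let $\xi$ lie at distance $t>0$ from $c_f$ along the edge to $v_0$. By (3), every share is at an angle between $\pi/3$ and $\pi/2$ from every center. A route from a share to $\xi$ through another center and $v_0$ is therefore longer than $\pi$. With $\alpha=\angle(Y,c_f)$, it follows that
$$\cos\angle(Y,\xi)=\cos\min(\pi,\alpha+t)=\cos\min(\pi,\pi/2+t)+e(Y),$$
where $0\le e(Y)\le\pi/2-\alpha\le2\langle Y,c_f\rangle$.

The first term on the right is nonpositive and does not depend on $Y$, and $\sum_a\sigma_a=1$. So (8) and (9) give $H_1(\xi)\le2\|\sigma\|$.

In the setting of part 2 we must have $f=f_a$. Shares with label $a$ have $\sqrt k\cos(\alpha+t)\le1$. All other shares have cosine $-\sin t$, and their total weight is $1-\sigma_a\ge0$. Hence $H_1(\xi)\le\sigma_a$.

*Probes.* Let $c_f$ be a center nearest to $\xi$, taken to be the endpoint of the edge when $\xi\notin\Lambda_0$, and put $t=\angle(\xi,c_f)$. Define $\psi(t)=1-\cos(\pi/6-t)$ for $t\le\pi/6$, and $\psi(t)=0$ otherwise. By convexity,
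$$0\le\psi(t)\le\gamma(1-6t/\pi)\le\gamma-t/4\qquad(0\le t\le\pi/6).$$

A path from $v$ to $\xi$ begins with a whole edge, unless $\xi\notin\Lambda_0$ and $v=v_0$. At most one center is at distance less than $\pi/6$ from $\xi$. Therefore, apart from this one exception,
$$\cos\angle(v,\xi)=-1+v(f)\psi(t).$$
For $v_0$, the true value $\cos(5\pi/6-t)$ differs from this formula by at most $2t$. Thus
$$\big|H_2(\xi)-\tfrac12\{-1+b_f\psi(t)\}\big|\le10^{-3}t.$$

Taking $t=0$ proves part 1. In part 2 we get
$$H(\xi)\le g_a-t\,(1/8-10^{-2}-10^{-3})\le g_a-t/10.$$
In part 3 we have $b_f\psi(t)\le\gamma$, so $H(\xi)\le0.02-(1-\gamma)/2+10^{-3}\pi<-1/4$. □

*Proof of Proposition 2.* We first define the laws, then find their conditional means, and finally verify [G].

*The laws.* Let $T$ have the common law of the $T_a$, so that $ET^2=1$. Define
$$\varphi(t)=\begin{cases}\lambda t,&t>\theta,\\ \alpha_0+\alpha_1\,\mathrm{sign}(t),&|t|\le\theta,\\ 0,&t<-\theta,\end{cases}$$
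where
$$\alpha_0=-\frac{\lambda E(T;\,T>\theta)}{1-2P},\qquad\alpha_1=\frac{\lambda\{1-E(T^2;\,T>\theta)\}}{E(|T|;\,|T|\le\theta)}.$$
By symmetry, $E\varphi(T)=0$ and $E\{T\varphi(T)\}=\lambda$. Hölder's inequality gives $E|T|\ge(ET^4)^{-1/2}\ge3^{-1/2}$ and $E(T;\,T>\theta)\le\sqrt P$. Hence $|\alpha_0|+|\alpha_1|\le3\lambda\le0.03<\gamma/4$.

For $a\le M$, set
$$(\sigma_a(\mathbf z),b_a(\mathbf z))=\begin{cases}\big(\ell_a(\mathbf z)+(1-\gamma)/2,\ 1\big),&\mathbf z\in B_a,\\ \big(0,\ 1/2+2\varphi(\mathbf u_a^T\mathbf z)/\gamma\big),&\mathbf z\notin B_a.\end{cases}$$
All these values lie in $[0,1]$, and in both cases
$$\sigma_a(\mathbf z)-\{1-\gamma b_a(\mathbf z)\}/2=\varphi(\mathbf u_a^T\mathbf z)-g_*.\tag{10}$$
The other $\lceil1/P\rceil$ labels have $b_a=1/2$ and divide the remaining mass of $\sigma(\mathbf z)$ equally. Given $\mathbf X=\mathbf x$, generate $Y$ as in Section 3.2 from $\sigma(\mathbf z)$ and $b(\mathbf z)$, where $\mathbf z=\mathbf x_{\mathcal I}$. This defines $F_{\mathcal I,\mathbf f}$, and [S] holds. Note that $\mu(v)\le2^J/|\mathcal V|\le2^{-J}$ and $J\ge2^s$.

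*Conditional means.* Let $\mathbf z\in B_a$. Then $\|\sigma_{-a}(\mathbf z)\|\le\sqrt P$. By parts 1 and 2 of Lemma 2, $H$ has a local maximum at $c_a$, with value $\ell_a(\mathbf z)>0$. By (5), $\eta\ell_a(\mathbf z)c_a$ is a local minimizer of the conditional Fréchet function. By convexity, it is the Fréchet mean.

If $\mathbf z$ lies in no cap, then $\|\sigma(\mathbf z)\|\le\sqrt P$ and all $b_f\le1$. Part 3 gives $H<0$ everywhere, so the mean is $o$.

*The global objective.* Since $E(\mathbf X_{\mathcal I^c}\mid\mathbf Z)=\mathbf 0$, the function $G(\cdot,\mathbf x)$ has the form (5) with parameters $\bar\sigma$ and $\bar\mu$. Here a bar denotes the weighted average
$$\bar h=E\{(1+\mathbf z^T\mathbf Z)h(\mathbf Z)\}.$$
The estimates up to (12) use only $\|\mathbf z\|^2\le s+3$, which gives $E(1+\mathbf z^T\mathbf Z)^2\le s+4$.

For $a\le M$, the Cauchy–Schwarz inequality gives $\bar\sigma_a^2\le P\,E\{(1+\mathbf z^T\mathbf Z)^2;\,\mathbf Z\in B_a\}$. For each other label it gives $\bar\sigma_a^2\le(s+4)/\lceil1/P\rceil^2$. The caps are disjoint, so
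$$\|\bar\sigma\|^2\le2P(s+4)\le10^{-4}.$$
Similarly $|\bar\mu(v)|\le2^{-J}\sqrt{s+4}\le10^{-3}$. By (10), Definition 2(1) and the two moments of $\varphi$,
$$H(c_a)=\bar\sigma_a-(1-\gamma\bar b_a)/2=\ell_a(\mathbf z),\qquad a\le M.\tag{11}$$

Only the centers $c_a$ with $a\le M$ can have a weighted mean bit above one. Suppose that $\bar b_a>1$. Then (11) gives $\lambda\mathbf u_a^T\mathbf z>\gamma/4-0.01>0$. The function $\sigma_a(\mathbf Z)$ is a nonnegative function of $T_a$ that vanishes unless $T_a>0$. Hence
$$\bar\sigma_a=E[\{1+(\mathbf u_a^T\mathbf z)T_a\}\sigma_a(\mathbf Z)]\ge0,$$
and part 2 of Lemma 2 applies to $a$. Combining this with part 3, every $\xi$ satisfies
$$H(\xi)\le-\tfrac14,\quad\text{or}\quad H(\xi)\le\ell_a(\mathbf z)-\tfrac1{10}\angle(\xi,c_a)\ \text{ for some }a\le M\text{ with }\angle(\xi,c_a)<\tfrac\pi6.\tag{12}$$

If all $\ell_a(\mathbf z)\le0$, then $H\le0$. So $G(r\xi,\mathbf x)-G(o,\mathbf x)\ge r^2$, which gives [G].

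Otherwise $\mathbf z\in B_a$ for some $a$. Put $\rho=\ell_a(\mathbf z)\in(0,1/4]$ and $t=\angle(\xi,c_a)$. We claim that
$$H(\xi)\le\rho\{1-\kappa(1-\cos t)\}.$$
If the second alternative of (12) holds with this $a$, the claim follows from $\rho(1-\cos t)\le t^2/8\le t/10$. In all other cases, Definition 2(3) gives
$$H(\xi)\le\max\{-1/4,(1-2\kappa)\rho\}=(1-2\kappa)\rho,$$
which also proves the claim. With $r_0=\eta\rho$, (5) and (11) now give
$$G(r\xi,\mathbf x)-G(r_0c_a,\mathbf x)\ge(r-r_0)^2+2\kappa rr_0(1-\cos t)\ge\kappa\,d^2(r\xi,r_0c_a).$$
This is [G]. □

*Proof of Proposition 3.* We may assume $n=n_1$. Note that $n\ge1/P\ge2^s$ and $J\le3/P$.

First let $\mathbf f$ be uniform on $\mathcal C^J$. For inadmissible $\mathbf f$, generate the data by the same rules, except that probes are uniform if two of the $f_a$ coincide. Let $\mathbb P_{\mathcal I}$ be the resulting law of the sample.

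Let $\mathbb P_0$ be the following reference law, under which the responses are independent of each other and of the predictors. With probability $1/2$, a response is $[\mathrm{span}(w,w')]$, with $(w,w')$ uniform on $(U\setminus\{0\})\times K$. Otherwise it is $\eta v$, with $v$ uniform on $\mathcal V$. We bound the total variation distance between $\mathbb P_{\mathcal I}$ and $\mathbb P_0$.

*Shares.* Condition on the predictors, the type of each response, and the label $a_i$ and vector $w_i$ of each share. These variables are independent of $\mathbf f$. They can be generated in the same way under $\mathbb P_0$, where the labels are not used. Call the configuration *good* if each label occurs at most $k/2$ times and the $w_i$ with a common label are linearly independent.

An observation is a share with a given label with probability at most $P/2$. So that label occurs at least $k/2$ times with probability at most
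$$\binom n{k/2}(P/2)^{k/2}\le(enP/k)^{k/2}\le2^{-k}.$$
A new $w_i$ lies in the span of at most $k/2$ earlier ones with probability at most $1/q$. The configuration therefore fails to be good with probability at most $J2^{-k}+n/q\le0.03+n2^{-n}$.

Let $w_1,\dots,w_j$ be linearly independent over $\mathbb F_q$, with $1\le j\le k/2$. The $K$-linear map $f\mapsto(f(w_1),\dots,f(w_j))$ sends $\mathcal C$ onto $K^j$. Indeed, it is injective on the $j$-dimensional space of members of degree at most $q^{j-1}$, because a member of its kernel has $q^j$ roots. Each fiber thus has at least $|K|$ elements.

It follows that, for a good configuration, the values $f_{a_i}(w_i)$ are independent and uniform on $K$, exactly as under $\mathbb P_0$. Given these values, the $f_a$ are independent, and each is uniform on a set of size at least $|K|$.

*Probes.* Condition on these values too. We use the second moment method for mixtures (Ingster and Suslina 2003). By (4), the probes given $\mathbf f$ have a joint density $D_{\mathbf f}\le2^{nJ}$ with respect to the uniform law.

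Let $\mathbf f'$ be a conditionally independent copy of $\mathbf f$. If the $2J$ entries of $\mathbf f$ and $\mathbf f'$ are distinct, then $2J$-wise independence shows that $D_{\mathbf f}D_{\mathbf f'}$ has mean one under the uniform law. Two entries coincide with probability at most $2J^2/|K|$. Since $|K|=2^{n(kJ+1)}\ge16^{nJ}$, the chi-square divergence of the mixture from the uniform law is at most
$$2J^24^{nJ}/|K|\le2J^24^{-nJ}\le10^{-4}.$$
Altogether, $\mathbb P_{\mathcal I}$ and $\mathbb P_0$ are within $0.05$ in total variation.

*Admissibility.* If $\mathbf f$ is not admissible, then $\sum_af_a(w_a)=0$ for some nonzero $(w_a)\in U^J$. For each fixed nonzero tuple, this sum is uniform on $K$. So $\mathbf f$ is inadmissible with probability at most $q^{kJ}/|K|=1/q$.

For every $\mathcal I$, the uniform mixture over admissible $\mathbf f$ is therefore within $1/10$ of $\mathbb P_0$. Since $\mathbb P_0$ does not depend on $\mathcal I$, some $\mathcal I$ has $\mathbb P_0(\widehat{\mathcal I}=\mathcal I)\le\binom ps^{-1}$. Then (6) holds for this $\mathcal I$ and some admissible $\mathbf f$. □

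*Proof of Theorem 1.* Let $\mathbf X^{(j)}$ be $\mathbf X$ with the sign of its $j$th coordinate reversed. In either design it has the same law as $\mathbf X$, and its other coordinates are unchanged. The triangle inequality gives
$$Ed^2(m_\oplus(\mathbf X),h(\mathbf X_{-j}))\ge\tfrac14Ed^2(m_\oplus(\mathbf X),m_\oplus(\mathbf X^{(j)})).\tag{13}$$

Enumerate $\{-1,1\}^s$ as $\mathbf z_1,\dots,\mathbf z_M$, and put
$$\rho=\frac1{4(1+\kappa s)},\qquad\mathbf u_a=\frac{\mathbf z_a}{\sqrt s},\qquad\theta=\frac{s-1}{\sqrt s},\qquad\lambda=\frac{g_*+\rho}{\sqrt s}.$$
Then $B_a=\{\mathbf z_a\}$, $P=2^{-s}$ and $ET_a^4=3-2/s$. Exchangeability of the products $z_{aj}Z_j$ gives $E(\mathbf Z\mid T_a)=T_a\mathbf u_a$. We have $\ell_a(\mathbf z_a)=\rho$. Since $\kappa\rho s\le1/4\le g_*$, we also have, for $a'\ne a$,
$$\ell_{a'}(\mathbf z_a)\le\rho-2(g_*+\rho)/s\le(1-2\kappa)\rho.$$
So these data form a cap system.

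Let $k$ be the largest even integer not exceeding $k_*=\rho^2/(8\delta^2)$. The bound on $\delta$ gives $k_*\ge2s$. Hence $k\ge2s\ge\log_2(100/P)$ and $k\ge(1-1/s)k_*$. It follows that $n_0\le n_1\le2n_0$.

For $j\in\mathcal I$, the points $m_\oplus(\mathbf X)$ and $m_\oplus(\mathbf X^{(j)})$ lie at distance $\eta\rho$ from $o$ on orthogonal rays. The right side of (13) thus equals $\rho^2/(8k)\ge\delta^2$. This proves [M], and Propositions 2 and 3 give (6).

Finally, $kJ\le Cn_1$, so $\dim V\le Cn_1$. There are at most $q^{(\dim V)^2}\le\exp(Cn_1^3)$ bases of $V$, and each contributes a piece of $\Omega$ that embeds isometrically in $\mathbb R^{\dim V}$. The edges and isolated vertices contribute planar sectors and segments. Their number is at most
$$|\mathcal C|^{2J+1}=q^{(kJ+1)(k/2+1)(2J+1)}\le\exp(Cn_1^3).\qquad\square$$

*Proof of Remark 1.* Condition [A] was checked in Section 1.2. For $\kappa=1$ and $a\ne a'$,
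$$\ell_a+\ell_{a'}\le2\rho-2(g_*+\rho)/s\le0\quad\text{on }[-1,1]^s.$$
The argument following (12) therefore applies on the whole solid cube. It shows that $G(\cdot,\mathbf x)$ has the unique minimizer $\eta\max\{\ell_a(\mathbf z),0\}c_a$, where $a$ maximizes $\ell_a(\mathbf z)$. Submodel fits are obtained by setting coordinates of $\mathbf x$ to zero, so they are well defined, and [B] follows from [M].

The ridge target $R_\oplus(\mathbf x;\boldsymbol\nu)$ minimizes $G$ at the point with coordinates $x_j/(1+\nu_j)$. The ridge bias is therefore
$$Ed^2(L_\oplus(\mathbf X),R_\oplus(\mathbf X;\boldsymbol\nu))=\eta^2\min\Big\{\rho,\ \frac{g_*+\rho}s\sum_{j\in\mathcal I}\frac{\nu_j}{1+\nu_j}\Big\}^2.$$
It is positive when $\boldsymbol\nu_{\mathcal I}\ne\mathbf 0$, which is [C].

Condition [D] requires a zero gradient and a positive definite Hessian at $\boldsymbol\nu_{\mathcal I}=\mathbf 0$. The displayed bias has zero gradient and a positive semidefinite Hessian there. Pass to the product $\Omega\times[-\epsilon,\epsilon]^s$, and append to $Y$ conditionally independent coordinates with values $\pm\epsilon$ and means $\epsilon^2z_j$. This preserves [S], [G] and [M]. It adds $\epsilon^4\sum_{j\in\mathcal I}\nu_j^2/(1+\nu_j)^2$ to the bias, which gives [D].

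The law of the sample is within $ns\epsilon$ in total variation of the law with fair appended signs, and $\epsilon$ can be arbitrarily small. Starting from signal $2\delta$ and halving the metric restores the diameter bound. □

*Proof of Theorem 2.* Condition on the first half of the sample. For a new observation, put
$$D_{\mathcal A}=d^2(Y,\widehat m_{\mathcal A}(\mathbf X))-d^2(Y,m_\oplus(\mathbf X)),\qquad e_{\mathcal A}=ED_{\mathcal A}.$$
The selector minimizes the average $\bar D_{\mathcal A}$ over the second half. By (2), $e_{\mathcal A}\ge Ed^2(\widehat m_{\mathcal A}(\mathbf X),m_\oplus(\mathbf X))$. With (1), this gives $ED_{\mathcal A}^2\le16e_{\mathcal A}$. Also $|D_{\mathcal A}-e_{\mathcal A}|\le8$.

A set $\mathcal A\ne\mathcal I$ of size $s$ omits some $j\in\mathcal I$, so $e_{\mathcal A}\ge\delta^2$ by [M]. Bernstein's inequality yields
$$\Pr(\bar D_{\mathcal A}\le\delta^2/2)\le\exp\Big\{-\frac{ne_{\mathcal A}}{4(32+8/3)}\Big\}\le e^{-n\delta^2/140}.$$
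If $e_{\mathcal I}\le\delta^2/4$, Chebyshev's inequality gives $\Pr(\bar D_{\mathcal I}\ge\delta^2/2)\le64/(n\delta^2)$.

It remains to bound $e_{\mathcal I}$. Fix a cell of probability $\pi_0>0$, and let $\Phi(\omega)$ be the mean of $d^2(Y,\omega)$ given that $\mathbf X_{\mathcal I}$ lies in it. Suppose that it contains $N\ge1$ observations of the first half, with sample Fréchet mean $\widehat\omega$.

Replace one of their responses, $Y_1$, by an independent copy, and call the new mean $\widehat\omega'$. Wasserstein contraction gives $d(\widehat\omega,\widehat\omega')\le2/N$. By (1), exchangeability and the minimizing property of $\widehat\omega$,
$$E\Phi(\widehat\omega)=Ed^2(Y_1,\widehat\omega')\le Ed^2(Y_1,\widehat\omega)+8/N\le\min\Phi+8/N.$$
So the expected excess over $\min\Phi$ is at most $16/(N+1)$, and this bound also holds for $N=0$. Since $N$ is binomial, $E(N+1)^{-1}\le1/(n\pi_0)$.

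By (1), $\min\Phi$ exceeds the mean of $d^2(Y,m_\oplus(\mathbf X))$ in the cell by at most $4\Delta$. Summing over cells gives $Ee_{\mathcal I}\le4\Delta+16Q/n$. Markov's inequality for the event $e_{\mathcal I}>\delta^2/4$ and a union bound complete the proof. □

*Proof of Theorem 3.* For the upper bound, let $\omega$ and $\omega'$ be the values of $m_\oplus$ at $\mathbf z,\mathbf z'\in\mathcal Z$. Adding [G] at these two points and using (1),
$$2d^2(\omega,\omega')\le E\big[(\mathbf z-\mathbf z')^T\mathbf Z\,\{d^2(Y,\omega')-d^2(Y,\omega)\}\big]\le4\|\mathbf z-\mathbf z'\|\,d(\omega,\omega').$$
Thus $m_\oplus$ is $2$-Lipschitz. Apply Theorem 2 with $Q\le C_s\delta^{-2s}$ cells of diameter at most $\delta^2/320$, for which $16\Delta/\delta^2\le1/10$.

For the lower bound, let $\epsilon=\delta^{2/7}\log(1/\delta)$, with $\delta$ small. Choose $M\ge c_s\epsilon^{-(s-1)}$ unit vectors $\mathbf u_a$ at mutual distances at least $3\epsilon$, all of whose coordinates are at least $1/(2\sqrt s)$. Put $\theta=R(1-\epsilon^2)$ and $\lambda=g_*/\theta$, so that $B_a=\{\ell_a>0\}$.

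The vector $\mathbf Z$ is spherically symmetric, and $T_a$ has density proportional to $(R^2-t^2)^{s/2}$, with $ET_a^4=3(p+2)/(p+4)$. This gives Definition 2(1). With constants depending on $s$, it also gives
$$P\asymp\epsilon^{s+2},\qquad E\{\ell_a(\mathbf Z)^2;\,\mathbf Z\in B_a\}\asymp\epsilon^{s+6}.$$
For $a\ne a'$ we have $\|\mathbf u_a+\mathbf u_{a'}\|^2\le4-9\epsilon^2\le4(1-\epsilon^2)^2$, so $\ell_a+\ell_{a'}\le0$ on $\mathcal Z$. Moreover $\ell_a\le g_*\epsilon^2/(1-\epsilon^2)$. For small $\delta$, we therefore have a cap system with $\kappa=1$. Let $k$ be the smallest even integer that is at least $\log_2(100/P)$, so that $k\le C_s\log(1/\delta)$.

A point of $B_a$ lies within $\sqrt2R\epsilon$ of $R\mathbf u_a$. For small $\delta$, all caps thus lie in the open positive orthant. Reversing one coordinate of a point in a cap moves it outside all caps, where $m_\oplus=o$. For each $j\in\mathcal I$, the right side of (13) is therefore at least
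$$c_sM\epsilon^{s+6}/k\ge c_s\epsilon^7/\log(1/\delta)\ge\delta^2.$$
This proves [M].

By Proposition 3, no selector based on at most $n_1$ observations has worst-case success probability above $1/(s+1)+1/10<3/4$. Hence, for small $\delta$,
$$n^*>n_1\ge1/P\ge c_s\epsilon^{-(s+2)}\ge\delta^{-2s/7}.\qquad\square$$
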